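# The Testable Implications of the Value-Added Model Are Bell Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressions of long-run outcomes on teacher value added (VA) use a teacher's other years as instruments for the current year. I ask whether these instruments exhaust the underlying model, in which VA drifts freely and classes are independent given the teacher. They deliver every moment equality of the model, but not all of its implications. After a reweighting, the leave-year-out conditions become the no-signalling conditions of a Bell experiment, and the model holds if and only if all Bell inequalities hold as well. Data can therefore satisfy every overidentifying restriction and still refute the model. When all instruments are irrelevant, the identified set for the effect of VA can be any closed set, including a point. I find how many years a violation requires when years are exchangeable, and I construct a test that is consistent against every violation.

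## 1 Introduction

The long-run effect of teachers is usually estimated by regressing students' adult outcomes on a VA measure built from the teacher's other years (Chetty et al., 2014). Deeb (2021) shows that this is an instrumental variables procedure with more instruments than parameters, and he proposes to check the model with an overidentification test. His analysis raises a question. If a researcher used every function of the other years' data as an instrument, would she have used everything the model says? I show that she would not, and I determine exactly what is missing.

The argument rests on a change of measure. In each year, form the residual from the line relating outcomes to scores. Weight each teacher by the product of her absolute residuals. The statement that other years are valid instruments then says that the sign of each residual is a fair coin, independent of the other years. In the language of Bell (1964), each year is an observer, the sign is the observer's measurement setting, and no observer can signal to another. The latent teacher becomes a local hidden variable, whose existence requires more than the absence of signalling.

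I obtain four results. First, I characterize the distributions that the model can generate, for any number of years and for discrete or continuous data. Certain weighted frequency tables must lie in known polyhedral cones, which depend on neither the parameter nor the distribution.

Second, I describe all possible identified sets. Instruments can only deliver the empty set, a point, or the real line. The model can deliver any closed set, even when no function of the other years predicts the current score.

Third, I show that stationarity does not remove the inequalities. With $T$ exchangeable years and homoskedastic residuals, valid instruments imply the model for any $k\le (T+1)/2$ years. This threshold is sharp for every $T$.

Fourth, I give a test of the entire model that uses nonnegative least squares and a chi-square critical value.

These results relate to three literatures. The first concerns VA regressions. The closest paper is Deeb (2021), whose test uses finitely many of the equalities studied here. Chen et al. (2025) treat the slope as a projection coefficient, with normal measurement error of known variance, and show that their model is locally just identified. I know of no earlier sharp characterization of the model with drift.

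The second concerns the limits of moment conditions in panels. Hoeffding (1977) shows that, for an i.i.d. sample subject to moment restrictions, symmetric unbiased estimators of zero have a leave-one-out form. Dobronyi et al. (2021) find inequalities beyond the moment equalities of dynamic logit models. Bonhomme et al. (2025) trace such gaps to positivity constraints on the latent distributions. Botosaru et al. (2026) give a general optimization criterion for convex latent-variable models, with computation and inference for finitely supported data. I show that the gap arises in a linear errors-in-variables model, and I describe it explicitly without restricting the support.

The third connects Bell inequalities to instruments (Pearl, 1995) and to joint random choice (Chambers et al., 2024; Kashaev et al., 2024). In those problems an observed instrument or menu serves as the setting. The VA model has no such variable, and the setting is created by the reweighting. I borrow the joint-distribution formulation of Fine (1982), the nonlocal correlation of Popescu and Rohrlich (1994), and the two-point decomposition of mean-zero laws familiar from Skorokhod embedding. For finite supports, the existence of a gap is an instance of the difference between minimal and maximal tensor products of cones (Aubrun et al., 2021).

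Section 2 contains the population results and Section 3 the test. Section 4 works through an example, and Section 5 concludes. Proofs are in the appendix.

## 2 The Empirical Content of the Value-Added Model

### 2.1 Setup

A teacher is observed for $T\ge2$ years. Let $Z_t=(R_t,Y_t)$ be the average residualized score and long-run outcome of her class in year $t$. Let $P$ be the law of $Z=(Z_1,\dots,Z_T)$, and assume $E\|Z\|^{2T}<\infty$. I take the residualization as given until the end of Section 3.

**Assumption 1.** There is a latent teacher type $A$ such that:

1. $R_t=\mu_t+\epsilon_t$ and $Y_t=\kappa\mu_t+\eta_t$, where $\mu=(\mu_1,\dots,\mu_T)$ is a function of $A$.
2. Given $A$, the pairs $(\epsilon_t,\eta_t)$ have mean zero and are independent across $t$.

VA may drift in any way, and the distribution of the shocks may differ across teachers and years. The two shocks of a class may be dependent, which is the reason for leaving the year out.

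Assumption 1 holds with $A=\mu$ when the shocks are mutually independent across years and independent of $\mu$, as under random assignment in Deeb (2021, Assumptions 1 and 4). His Assumption 1 alone imposes independence across years only unconditionally. That is enough for his linear moments, but it does not imply the inequalities below. My results concern the conditional model.

Let $\mathcal V(\kappa)$ be the set of laws with finite means that satisfy Assumption 1. The identified set is
$$\Theta(P)=\{\kappa:P\in\mathcal V(\kappa)\}.$$

For $z=(r,y)$, write $u(z)=y-\kappa r$ and $u_t=u(Z_t)$. Call a finite nonnegative measure $\nu$ on $\mathbb R^2$ *balanced* if $u$ is $\nu$-integrable and $\int u\,d\nu=0$. Then $P\in\mathcal V(\kappa)$ if and only if
$$P=\int \nu_{1,a}\otimes\cdots\otimes\nu_{T,a}\,\Lambda(da)\quad\text{with every }\nu_{t,a}\text{ balanced},\tag{1}$$
for some finite measure $\Lambda$. In one direction, take the conditional laws given $A$. In the other, normalize the $\nu_{t,a}$, absorb their masses into $\Lambda$, and set $\mu_t=E[R_t\mid A]$.

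Let $Z_{-t}$ collect the years other than $t$. Assumption 1 implies the *leave-year-out conditions*
$$E[u_t\mid Z_{-t}]=0,\qquad t=1,\dots,T.\tag{2}$$
The moments in Deeb (2021, Section 2.3.2) follow from (2) by using the other years' scores as instruments.

### 2.2 Testable Implications

Let $S_t\in\{+1,-1,0\}$ be the sign of $u_t$. I say that there are *no ties* if $P(u_t=0)=0$ for all $t$. Let $\omega(z)=|u(z)|$ if $u(z)\neq0$, and $\omega(z)=1$ otherwise. Define
$$w=\prod_{t}\omega(Z_t),\qquad Q=\frac{wP}{E[w]},$$
where $wP$ is the measure with density $w$ relative to $P$.

**Result 1.** *The following are equivalent:*

1. *$P$ satisfies (2).*
2. *$P=(1+\lambda)P_1-\lambda P_2$ for some $\lambda\ge0$ and $P_1,P_2\in\mathcal V(\kappa)$.*

*If there are no ties, they are also equivalent to:*

3. *Under $Q$, each $S_t$ is a fair coin independent of $Z_{-t}$.*

By Point 2, a function with mean zero throughout $\mathcal V(\kappa)$ has mean zero whenever (2) holds. There are thus no further moment equalities to discover. This parallels Hoeffding (1977) and the signed hidden-variable representation of Abramsky and Brandenburger (2011). Point 3 is the no-signalling condition.

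To describe the rest of the model, define a *response* $x$ to be one of two things:

- a pair $(z^+,z^-)$ with $u(z^+)>0>u(z^-)$, in which case $N_x=\delta_{z^+}+\delta_{z^-}$;
- a point $z^0$ with $u(z^0)=0$, in which case $N_x=\delta_{z^0}$.

Let $\mathcal X$ be the set of responses.

Next, partition $\mathbb R^2$ into cells: the half-open dyadic squares of side $2^{-m}$ in $[-m,m)^2$, and the complement of that box. The *weighted table* $q_m(\kappa)$ has entries
$$E\Big[w\prod_t 1\{S_t=s_t,\ Z_t\in D_t\}\Big],$$
indexed by a sign $s_t$ and a cell $D_t$ for each year. Let $e_{s,D}$ be the unit vector of the signed cell $(s,D)$. Let $C_m$ be the convex cone generated by the arrays $g_1\otimes\cdots\otimes g_T$, where each $g_t$ has the form $e_{+,D}+e_{-,D'}$ or $e_{0,D}$. This cone is polyhedral and depends only on $m$ and $T$.

**Theorem 1.** *The following are equivalent:*

1. *$P\in\mathcal V(\kappa)$.*
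2. *For some finite measure $\Gamma$ on $\mathcal X^T$,*
$$wP=\int N_{x_1}\otimes\cdots\otimes N_{x_T}\,\Gamma(dx).\tag{3}$$
3. *$q_m(\kappa)\in C_m$ for every $m\geq 1$.*

*If there are no ties, they are also equivalent to:*

4. *There are jointly distributed $(Z_t^+,Z_t^-)_{t\le T}$ with $u(Z_t^+)>0>u(Z_t^-)$ such that $(Z_1^{\sigma_1},\dots,Z_T^{\sigma_T})$ has law $Q$, where the $\sigma_t$ are fair signs independent of each other and of the pairs.*

Point 4 is the definition of a local hidden-variable model for $T$ observers with two settings each. Without ties, the inequalities in Point 3 are therefore exactly the Bell inequalities of that experiment. Every such experiment with finitely many outcomes arises in this way: take $u_t$ to be the setting and $R_t$ the outcome.

One family of inequalities has a closed form. It translates those of Werner and Wolf (2001) and Żukowski and Brukner (2002).

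**Corollary 1.** *If $P\in\mathcal V(\kappa)$, then for all measurable $h_t:\mathbb R^2\to[-1,1]$,*
$$\sum_{I\subseteq\{1,\dots,T\}}\bigg|E\Big[\prod_{t\in I}u_t\prod_{t\notin I}|u_t|\prod_t h_t(Z_t)\Big]\bigg|\le E\prod_t|u_t|.\tag{4}$$
*In particular, let $c=-1$ if $u_1$ and $u_2$ are both negative, and $c=1$ otherwise. Then*
$$E\big[|u_1u_2|\,c\,h_1(Z_1)h_2(Z_2)\big]\le\tfrac12E|u_1u_2|.\tag{5}$$

Inequality (5) corresponds to that of Clauser et al. (1969). To interpret it, let $h_t=\pm1$ record whether the score is above average. Sort teachers into four groups by the signs of their two residuals. The weighted rate at which $h_1$ and $h_2$ disagree in one group cannot exceed the sum of the rates in the other three.

Theorem 1 also bounds the dispersion of true VA, which is needed to report effects per standard deviation of teacher quality. Let $n(x)$ be the mass of $N_x/\omega$. Let $\mu(x)$ be the score at which the segment from $z^+$ to $z^-$ crosses the line $y=\kappa r$, or the score of $z^0$ for a single point.

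**Corollary 2.** *Let $P\in\mathcal V(\kappa)$ and let $\varphi:\mathbb R^T\to[0,\infty)$ be convex. The supremum of $E\varphi(\mu)$ over all structures that satisfy Assumption 1 and generate $P$ is the value of the linear program*
$$\sup_{\Gamma\text{ satisfying (3)}}\int\varphi\big(\mu(x_1),\dots,\mu(x_T)\big)\prod_t n(x_t)\,\Gamma(dx).$$

The inequalities are redundant in two standard benchmark cases.

**Result 2.** *Suppose that (2) holds. Then $P\in\mathcal V(\kappa)$ if $Z$ is jointly normal, or if $Z_1,\dots,Z_T$ are i.i.d. given some latent variable.*

The second case rules out drift.

### 2.3 Identification

Condition (2) is linear in $\kappa$, so its solution set is empty, a point, or $\mathbb R$. It is $\mathbb R$ when $E[Z_t\mid Z_{-t}]=0$ for all $t$. In that case every leave-year-out instrument is irrelevant, and by Result 1 no moment equality restricts $\kappa$. The model can still be fully informative.

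**Theorem 2.** *$\Theta(P)$ is always closed. Conversely, for every $T\ge2$ and every closed $F\subseteq\mathbb R$, there is a law $P$ with bounded support, exchangeable across years, such that*
$$E[Z_t\mid Z_{-t}]=0\ \text{ for all }t\qquad\text{and}\qquad\Theta(P)=F.$$

Taking $F$ to be a point shows that a relevant instrument is not necessary for point identification. The reason is that moving $\kappa$ changes the side of the line on which each class falls, and with it the inequalities that must hold.

### 2.4 Stationarity

VA is commonly assumed to be stationary. I consider the stronger condition that years are exchangeable. Say that $k$ years *refute the model* if their joint law satisfies Assumption 1 for no value of the slope.

**Theorem 3.** *Consider exchangeable laws on $T\ge 2$ years that satisfy (2).*

1. *Suppose that there are no ties and that $E[\,|u_t|\mid Z_{-t}]$ is constant. Then the law of any $k\le(T+1)/2$ years is in $\mathcal V(\kappa)$.*
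2. *For every $T$, there is a law satisfying the conditions of Point 1 for which any $k>(T+1)/2$ years refute the model.*
3. *Without the conditions of Point 1, for every $T$ there is a law for which any two years refute the model.*

*The laws in Points 2 and 3 have $\mathrm{Cov}(R_1,R_2)\ne0$.*

Point 1 adapts the symmetric-extension argument of Terhal et al. (2003), which Diviánszky et al. (2016) apply to many observers. Point 2 shows that its threshold is exact. Aubrun et al. (2022) find a contrast like that between Points 1 and 3 for abstract cones.

## 3 Inference

Suppose that $J$ teachers are sampled independently from $P$. Let $\widehat q_m(\kappa)$ be the sample table and $\widehat v(\kappa)$ the sample mean of $w^2$. For any deterministic sequence $m_J\to\infty$, define
$$\Delta_J(\kappa)=\sum_{m=1}^{m_J}2^{-m}\min_{q\in C_m}\|\widehat q_m(\kappa)-q\|^2,\qquad \widehat\Theta=\big\{\kappa:J\Delta_J(\kappa)\le\chi^2_{1,1-\alpha}\,\widehat v(\kappa)\big\}.$$
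Here $\chi^2_{1,1-\alpha}$ is the $1-\alpha$ quantile of the $\chi_1^2$ distribution. Each minimum is a nonnegative least squares problem, whose size grows exponentially in $T$.

**Theorem 4.** *Let $0<\alpha\le0.2$.*

1. *If $\kappa\in\Theta(P)$, then $\liminf_J\Pr(\kappa\in\widehat\Theta)\ge1-\alpha$.*
2. *If $\kappa\notin\Theta(P)$, then $\Pr(\kappa\in\widehat\Theta)\to0$.*
3. *If $K$ is compact and disjoint from $\Theta(P)$, and there are no ties at any $\kappa\in K$, then $\Pr(\widehat\Theta\cap K=\emptyset)\to1$.*

Suppose the data have a density and the parameter space $K$ is compact. Rejecting when $\widehat\Theta\cap K$ is empty is then a specification test that is consistent against every fixed alternative. No relevance condition is needed. Grouping the data into cells introduces no bias under the null, because the weights are computed before grouping. The critical value is conservative. For a fixed partition, the hypothesis has the form studied by Kitamura and Stoye (2018).

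Deeb (2021) shows that estimating the covariate coefficients $\beta$ and $\beta^Y$ matters for inference. To allow for this, let $Z_t$ contain the raw score, the raw outcome and the covariates $X_t$. Set
$$u_t=Y_t^{obs}-\kappa R_t^{obs}-X_t'\theta,\qquad\theta=\beta^Y-\kappa\beta.$$
If Assumption 1 holds with the covariate path included in $A$, then (1) holds for these data. The proofs of Theorems 1 and 4 do not depend on the dimension of the data or of the parameter. Projecting the confidence set for $(\kappa,\theta)$ therefore gives valid inference on $\kappa$.

## 4 An Example

Let $u_1,u_2$ be independent standard normals, and define $c$ as in Corollary 1. Given $(u_1,u_2)$, let $(R_1,R_2)$ be standard bivariate normal with correlation $c\rho$, where $0<\rho<1$. Set $Y_t=\kappa R_t+u_t$. Scores are thus persistent, except when both classes fall below the line.

**Result 3.** *Each $Z_t$ is normal, $u_t$ is independent of $Z_{-t}$, and $\mathrm{Corr}(R_1,R_2)=\rho/2$. Moreover, $\Theta(P)=\{\kappa\}$ if $\rho\le1/\sqrt2$, and $\Theta(P)=\emptyset$ otherwise.*

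At $\rho=0.8$ the year-to-year correlation is $0.4$, and every overidentifying restriction holds exactly. With $h_t=\mathrm{sign}(R_t)$, the variable $|u_1u_2|(c\,h_1h_2-\tfrac12)$ has mean $0.058$ and standard deviation $0.81$. Inequality (5) requires a nonpositive mean. With $\kappa$ known and the 5,266 teachers in Deeb's sample, the violation is about five standard errors.

## 5 Conclusion

Leave-year-out instruments capture all the equalities of the VA model. The remaining implications are Bell inequalities. They can refute the model when every instrument is valid, and they can identify its slope when every instrument is irrelevant. The examples here are constructed to show what is possible. Whether the inequalities bind in administrative data is an empirical question that I have not examined.

## A Proofs

Write $u^+$ and $u^-$ for the positive and negative parts of $u$. Write $H^+,H^-,H^0$ for the sets where $u$ is positive, negative and zero. A *component* of (1) is one of the product measures in the integral. If $P$ is concentrated on a set, so is almost every component.

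### A.1 Proof of Result 1

*1 implies 2.* Let $o^\pm=(0,\pm1)$, so that $u(o^\pm)=\pm1$. For each $z$, the measures
$$f_z=\delta_z+u^-(z)\delta_{o^+}+u^+(z)\delta_{o^-},\qquad f'_z=\tfrac12|u(z)|(\delta_{o^+}+\delta_{o^-})$$
are balanced, and
$$f_z-f'_z=\delta_z-\tfrac12u(z)(\delta_{o^+}-\delta_{o^-}).$$
Expand $E\bigotimes_t(f_{Z_t}-f'_{Z_t})$ using the right side. A term with a factor $u_t$ depends on $Z_t$ only through that factor, so it vanishes by (2). The remaining term is $P$.

Now expand using the left side, and group the terms by the parity of the number of factors $f'$. This writes $P$ as the difference of two finite measures of the form (1), each with finite first moments. Normalizing gives Point 2. If the second measure is zero, take $\lambda=0$ and $P_2=P_1$.

*2 implies 1.* Condition (2) says that $E[u_tg(Z_{-t})]=0$ for all bounded $g$. This is linear in $P$.

*1 is equivalent to 3.* Without ties, for bounded $g$,
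$$E[w]\,E_Q[S_tg(Z_{-t})]=E\Big[E[u_t\mid Z_{-t}]\,g(Z_{-t})\prod_{t'\ne t}|u_{t'}|\Big].$$
The product is positive almost surely. Hence $E_Q[S_t\mid Z_{-t}]=0$ if and only if $E[u_t\mid Z_{-t}]=0$. A variable with values $\pm1$ has conditional mean zero exactly when it is an independent fair coin. **Q.E.D.**

### A.2 Proof of Theorem 1

Give $\mathcal X$ the topology of the disjoint union of $H^+\times H^-$ and $H^0$. It is a Polish space.

*1 implies 2.* For a balanced $\nu$, let $d=\int u^+d\nu=\int u^-d\nu$. Define $\gamma_\nu$ on $\mathcal X$ to be $d^{-1}(u^+\nu)\otimes(u^-\nu)$ on $H^+\times H^-$ and $\nu$ on $H^0$. The first part is zero if $d=0$. Then
$$\int N_x\,\gamma_\nu(dx)=u^+\nu+u^-\nu+\nu|_{H^0}=\omega\nu.\tag{6}$$
Given (1), the measure $\Gamma=\int\bigotimes_t\gamma_{\nu_{t,a}}\Lambda(da)$ satisfies (3). Its mass is at most $E[w]$, because each $N_x$ has mass at least one.

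*2 implies 1.* Each $N_x/\omega$ is balanced, since its integral of $u$ is $1-1$ or $0$. Dividing (3) by $w$ gives (1).

*2 implies 3.* The masses that $\bigotimes_tN_{x_t}$ gives to products of signed cells form one of the finitely many generators of $C_m$. Integrate over $\Gamma$.

*3 implies 2.* Let $M=wP$, and let $M^t$ be its year-$t$ marginal. Write $q_m=\sum_g\lambda_g g$, a sum over generators with $\lambda_g>0$. Every signed cell used by a factor $g_t$ then has positive $M^t$-mass.

For each $g$, draw responses as follows. For each year $t$ and each signed cell used by $g_t$, independently draw a point from $M^t$ conditioned on that signed cell. Call the resulting law $\Gamma_g$, and set
$$\Gamma_m=\sum_g\lambda_g\Gamma_g,\qquad M_m=\int\bigotimes_tN_{x_t}\,d\Gamma_m.$$
By construction,
$$M_m=\sum_{b_1,\dots,b_T}q_m(b_1,\dots,b_T)\bigotimes_tM^t(\cdot\mid b_t),$$
where the $b_t$ range over signed cells of positive mass. Thus $M_m$ and $M$ agree on products of signed cells and have the same one-year marginals.

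For a bounded Lipschitz $f$, the first property gives
$$\Big|\int f\,d(M_m-M)\Big|\le\mathrm{Lip}(f)\sqrt{2T}\,2^{-m}E[w]+2\|f\|_\infty M\big(\mathbb R^{2T}\setminus[-m,m)^{2T}\big).$$
Hence $M_m\to M$ weakly.

Given $\varepsilon>0$, choose compact sets $L^s\subseteq H^s$ whose union $L$ satisfies $\sum_tM^t(L^c)<\varepsilon$. By the second property,
$$\Gamma_m(\text{some point of some }x_t\text{ is outside }L)\le\sum_tM^t(L^c)<\varepsilon.$$
So the $\Gamma_m$ are tight, and their masses are at most $E[w]$. A subsequence converges weakly to some $\Gamma$. For bounded continuous $f$, the map $x\mapsto\int f\,d\bigotimes_tN_{x_t}$ is bounded and continuous. Passing to the limit gives (3).

*2 is equivalent to 4.* Without ties, any $\Gamma$ in (3) is concentrated on pairs. For pairs,
$$\bigotimes_tN_{x_t}=\sum_{s\in\{\pm\}^T}\delta_{(z_1^{s_1},\dots,z_T^{s_T})}.$$
So (3) holds exactly when $2^T\Gamma/E[w]$ is a joint law as in Point 4. **Q.E.D.**

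### A.3 Proof of Corollaries 1 and 2

For a balanced $\nu$ and $|h|\le1$,
$$\Big|\int|u|h\,d\nu\Big|+\Big|\int uh\,d\nu\Big|=2\max\Big\{\Big|\int u^+h\,d\nu\Big|,\Big|\int u^-h\,d\nu\Big|\Big\}\le\int|u|\,d\nu.$$
Multiplying over $t$ gives (4) for each component of (1). The triangle inequality gives it for $P$. For (5), apply (4) to the first two years and use $2c=1+S_1+S_2-S_1S_2$ when $u_1u_2\ne0$.

For Corollary 2, each $\Gamma$ in (3) defines a structure. Its type $x$ has law $\prod_tn(x_t)\,\Gamma(dx)$, and its VA in year $t$ is $\mu(x_t)$. This structure attains the stated integral.

Conversely, take any structure, with conditional laws $\nu_{t,a}$, and build $\Gamma$ as in Section A.2. By (6), $n(x)\gamma_{\nu_{t,a}}(dx)$ is a probability measure under which $\mu(x)$ has mean $\mu_t(a)$. Jensen's inequality, applied for each $a$, shows that the integral for this $\Gamma$ is at least $E\varphi(\mu)$. **Q.E.D.**

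### A.4 Proof of Result 2

In the normal case, choose $b_t$ so that $W_t=R_t-b_tu_t$ is uncorrelated with $u_t$. By (2), the $u_t$ have mean zero and are uncorrelated with each other and with $W=(W_1,\dots,W_T)$. They are therefore independent of each other and of $W$. Since $Z_t$ is a function of $(W_t,u_t)$, (1) holds with $A=W$.

If the years are i.i.d. given $A$, then $0=E[u_1u_2]=E\big[E[u_1\mid A]^2\big]$. The conditional laws are therefore balanced. **Q.E.D.**

### A.5 Proof of Theorem 2

*Step 1: Closedness.* Let $\kappa_n\to\kappa$ with $P\in\mathcal V(\kappa_n)$. Let $\Lambda_n$ be the law of the conditional distributions $(p_1,\dots,p_T)$ in a structure with slope $\kappa_n$. Under every $\Lambda_n$, the mean of $p_t$ is the law of $Z_t$. By Markov's inequality and Prokhorov's theorem, the $\Lambda_n$ are tight. Let $\Lambda$ be a subsequential limit. Testing on products of bounded continuous functions gives $P=\int\bigotimes_tp_t\,d\Lambda$.

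Let $u^{[L]}$ be $u$ truncated to $[-L,L]$. Since $p_t$ is balanced for $\kappa_n$ under $\Lambda_n$,
$$\int\Big|\int u^{[L]}dp_t\Big|\,d\Lambda_n\le E\big|u^{[L]}(Z_t)-(Y_t-\kappa_nR_t)\big|.$$
The integrand on the left is bounded and continuous in $p_t$. Taking limits and using the triangle inequality,
$$\int\Big|\int u\,dp_t\Big|\,d\Lambda\le2E|u^{[L]}(Z_t)-u_t|.$$
Letting $L\to\infty$ shows that almost every $p_t$ is balanced for $\kappa$.

*Step 2: Excluding one interval.* Consider the five points $z_0=(-1,0)$ and $z_{s,i}=(i,si)$, for $s=\pm1$ and $i\in\{1,2\}$. Put $\tau_{s,i}=i^{-1}\delta_{z_{s,i}}+\delta_{z_0}$. Then $\int r\,d\tau_{s,i}=0$ and $\int y\,d\tau_{s,i}=s$.

Call $(s,i,s',i')$ *admissible* if $i\ne i'$ when $s=s'=-1$, and $i=i'$ otherwise. Define the symmetric measure
$$B=\sum_{\text{admissible}}\tau_{s,i}\otimes\tau_{s',i'}.$$
It charges $(z_{s,i},z_{s',i'})$ exactly when the indices are admissible. For each $(s',i')$ and each $s$, exactly one $i$ is admissible. Hence both $r$ and $y$ integrate to zero along every row and every column of $B$.

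I claim that $B$ has the form (1) if and only if $|\kappa|\ge1$. Note that $u(z_0)=\kappa$ and $u(z_{s,i})=i(s-\kappa)$.

Let $|\kappa|\ge1$. The measures $f_{s,i}=\delta_{z_{s,i}}+i(1-s/\kappa)\delta_{z_0}$ are nonnegative and balanced. Any balanced $\nu$ on the five points equals $\sum_{s,i}\nu(z_{s,i})f_{s,i}$, since balance determines the mass at $z_0$. Applying this to rows and then to columns gives
$$B=\sum B(z_{s,i},z_{s',i'})\,f_{s,i}\otimes f_{s',i'},$$
which has the form (1).

Let $|\kappa|<1$, so that $u(z_{s,i})$ has sign $s$. Suppose that $B$ has the form (1), and choose $\sigma=\pm1$ with $\sigma\kappa\ge0$. Some component $\nu_1\otimes\nu_2$, concentrated on the support of $B$, charges a point $(z_{\sigma,i},z_{\sigma,i'})$. By balance, each factor also charges a point whose residual has sign $-\sigma$. That point cannot be $z_0$.

So $\nu_1$ charges some $z_{+,i_+}$ and $z_{-,i_-}$, and $\nu_2$ charges some $z_{+,i'_+}$ and $z_{-,i'_-}$. All four combinations must be admissible. This gives
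$$i_-=i'_+=i_+=i'_-\qquad\text{and}\qquad i_-\ne i'_-,\tag{7}$$
a contradiction.

*Step 3: Excluding an open set.* If $F=\mathbb R$, take $Z=0$. Otherwise write $\mathbb R\setminus F$ as a countable union of intervals $(a_n-b_n,a_n+b_n)$ with $b_n>0$. Let $B_n$ be the normalized image of $B$ when both years are transformed by
$$(r,y)\mapsto3^{-k_n}(r,\ a_nr+b_ny).$$
The residual at slope $\kappa$ of the image point is $3^{-k_n}b_n\big(y-\frac{\kappa-a_n}{b_n}r\big)$. By Step 2, $\Theta(B_n)$ is the complement of the $n$th interval.

Choose strictly increasing integers $k_n$ so that the images $G_n$ of the five points lie in the unit ball. Their first coordinates lie in $3^{-k_n}\{-1,1,2\}$. The $G_n$ are therefore disjoint and avoid the origin.

Let $P^\circ$ be a mixture of the $B_n$ with positive weights. It is symmetric and satisfies $E[Z_t\mid Z_{-t}]=0$. If every $B_n$ is in $\mathcal V(\kappa)$, so is $P^\circ$. Conversely, a nonzero product measure concentrated on $\bigcup_nG_n\times G_n$ is concentrated on a single $G_n\times G_n$. A representation (1) of $P^\circ$ thus splits into representations of the $B_n$. Hence $\Theta(P^\circ)=\bigcap_n\Theta(B_n)=F$.

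*Step 4: More years.* Choose an ordered pair of distinct years uniformly. Place a draw from $P^\circ$ in those years, and set $Z_t=0$ in the others. The resulting law $P$ is exchangeable and inherits the conditional mean restrictions.

If $P^\circ\in\mathcal V(\kappa)$, then $P\in\mathcal V(\kappa)$, by including the chosen years in the type. If $P\in\mathcal V(\kappa)$, then its two-year marginal has the form (1). Deleting the atom at the origin from each factor preserves balance and leaves a positive multiple of $P^\circ$. Hence $P$, its two-year marginal and $P^\circ$ have the same identified set. **Q.E.D.**

### A.6 Proof of Theorem 3

*Point 1.* The hypotheses pass to subsets of years, so assume $T=2k-1$. Since $E[\,|u_t|\mid Z_{-t}]$ is constant, the weights can be integrated out one year at a time. The marginal of $Q$ on any set $I$ of years is therefore the reweighted law of those years alone. By Result 1, under $Q$ the signs are uniform, and those outside $I$ are independent of $(Z_t)_{t\in I}$.

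Label the years $1$ and $t^+,t^-$ for $t=2,\dots,k$. Let $\mathcal E$ be the event that $S_{t^+}=1$ and $S_{t^-}=-1$ for all such $t$. Draw $U=(Z_{t^+},Z_{t^-})_{t\ge2}$ from $Q$ given $\mathcal E$, and set $Z_t^\pm=Z_{t^\pm}$. Then draw $Z_1^+$ and $Z_1^-$ from the $Q$-laws of $Z_1$ given $(U,S_1=1)$ and given $(U,S_1=-1)$.

Fix $s\in\{\pm\}^k$. Since $S_1$ is independent of $U$ under $Q$, the vector $(Z_1^{s_1},\dots,Z_k^{s_k})$ has the $Q$-law of the years $1,2^{s_2},\dots,k^{s_k}$ given $\mathcal E$ and $S_1=s_1$. The signs of the other years can be dropped from the conditioning. By exchangeability, this is the reweighted law of any $k$ years given the signs $s$. Point 4 of Theorem 1 therefore holds.

*Point 2.* Give each of $T$ *roles* $\ell$ an independent fair sign $\sigma_\ell$. Given these signs, draw $(b_{\ell\ell'},b_{\ell'\ell})\in\{\pm1\}^2$ independently for each unordered pair of roles. The draw is uniform subject to the two entries differing exactly when $\sigma_\ell=\sigma_{\ell'}=-1$. Give role $\ell$ the residual $\sigma_\ell$ and the score
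$$\ell-\frac{T+1}2+\varepsilon\sum_{\ell'\ne\ell}2^{-\ell'}b_{\ell\ell'},\qquad0<\varepsilon<\tfrac12.$$
The score determines $\ell$ and all of its entries $b_{\ell\ell'}$. Assign roles to years by an independent uniform permutation.

Each $b_{\ell'\ell}$ by itself is a fair coin whatever the signs are. Hence $u_t$ is a fair coin independent of $Z_{-t}$, and the conditions of Point 1 hold. The scores have mean zero, and $E[R_1R_2]\to-(T+1)/12$ as $\varepsilon\to0$. Fix $\varepsilon$ with $E[R_1R_2]\neq0$. Then any two years rule out every slope other than $\kappa$.

Suppose that the law of $k$ years has the form (1), where $T\le2k-2$. Take a nonzero component concentrated on its support. Each factor charges a point with residual $1$ and a point with residual $-1$. Let $L_t$ be the set of roles of these two points.

No point of the support repeats a role, so the $L_t$ are disjoint. Thus $\sum_t|L_t|\le T\le2k-2$, and at least two years have $|L_t|=1$. Call their roles $\ell$ and $\ell'$. The two values of $b_{\ell\ell'}$ in the first year and the two values of $b_{\ell'\ell}$ in the second must satisfy the relations in (7). This is impossible.

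*Point 3.* Apply Step 4 of Section A.5 to the law of Result 3 with $\rho>1/\sqrt2$. That law is symmetric, and neither year has an atom at the origin. Condition (2) and the positive covariance are preserved. **Q.E.D.**

### A.7 Proof of Theorem 4

I use the following result of Székely and Bakirov (2003). If $V$ is a nonnegative quadratic form in centered normal variables with $E[V]\le1$, then $\Pr(V\ge\chi^2_{1,1-\alpha})\le\alpha$ for $0<\alpha\le0.215$. It extends to infinite sums by monotone convergence, since a nonzero form has no atoms.

Let $\iota_m(Z)$ be the unit vector that indicates the product of signed cells containing $Z$. The vector $\xi=(2^{-m/2}w\,\iota_m(Z))_{m\ge1}$ lies in a separable Hilbert space, and $\|\xi\|=w$. If $\kappa\in\Theta(P)$, Theorem 1 gives $q_m(\kappa)\in C_m$ for all $m$. Therefore
$$J\Delta_J(\kappa)\le\|\sqrt J(\bar\xi-E\xi)\|^2,$$
where $\bar\xi$ is the sample mean. By the central limit theorem in Hilbert space, the right side converges in law to a Gaussian quadratic form with mean at most $E[w^2]$. Also $\widehat v(\kappa)\to E[w^2]>0$ in probability. Point 1 follows.

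If $\kappa\notin\Theta(P)$, Theorem 1 gives an $m$ for which $q_m(\kappa)$ is at positive distance from the closed cone $C_m$. By the law of large numbers, $J\Delta_J(\kappa)\to\infty$ in probability. This proves Point 2.

For Point 3, each entry of $w\,\iota_m(Z)$ is continuous at each $\kappa\in K$ with probability one, because there are no ties. It is bounded on $K$ by a constant multiple of $\prod_t(1+\|Z_t\|)$, which is square integrable. Almost sure continuity and an integrable envelope imply that $q_m$ is continuous and that $\widehat q_m\to q_m$ uniformly on $K$ in probability (Newey and McFadden, 1994, Lemma 2.4).

The relatively open sets $\{\kappa\in K:q_m(\kappa)\notin C_m\}$ cover $K$, so finitely many of them do. It follows that $\inf_K\Delta_J$ exceeds a positive constant with probability tending to one. The envelope also gives $\sup_K\widehat v=O_p(1)$. **Q.E.D.**

### A.8 Proof of Result 3

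Given $(u_1,u_2)$, each $R_t$ is standard normal. So $R_t$, $u_1$ and $u_2$ are mutually independent. Also $E[R_1R_2]=\rho E[c]=\rho/2$. This proves the first claims, and it shows that $\kappa$ is the only solution of (2).

With $h_t=\mathrm{sign}(R_t)$, the normal orthant formula gives
$$E[c\,h_1h_2\mid u_1,u_2]=\frac2\pi\arcsin\rho.$$
Hence (5) fails when $\rho>1/\sqrt2$.

Now let $\rho\le1/\sqrt2$. The matrix $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ has operator norm $\sqrt2$. Hence $\begin{pmatrix}I_2&\rho H\\\rho H&I_2\end{pmatrix}$ is positive semidefinite. Let $A=(G_1^+,G_1^-,G_2^+,G_2^-)$ be centered normal with this covariance, independent of $(u_1,u_2)$. Setting $R_t=G_t^{S_t}$ reproduces $P$. Given $A$, the two years are independent and their residuals have mean zero. So $P\in\mathcal V(\kappa)$. **Q.E.D.**
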